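# Robust Kernel Approximation in Every Dimension at Cost $N^{4/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation needs a kernel matrix approximation that stays accurate as the bandwidth changes. Low-rank methods fail for narrow kernels, nearest-neighbor methods fail for wide ones, and the guarantees for treecodes depend on the dimension or on the block ranks of the data.

We show that no assumption on the data is needed. For any $N$ points in $\mathbb R^d$ and any bandwidth, the Gaussian kernel matrix can be approximated to any fixed relative Frobenius error by a sum of rank-one blocks that is stored and applied at cost $N^{4/3+o(1)}$. A forest of random trees builds it in time $N^{4/3+o(1)}+dN^{1+o(1)}$. The size bound extends to every radial kernel that is positive definite in all dimensions.

We also show that near-linear treecodes do not exist. On a dataset of dimension $\mathcal O(\log N)$, every accurate partition of the matrix into low-rank blocks costs at least $N^{1.24}$. Our cost per point is essentially $\mu^{-1/3}$, where $\mu$ is the mean square entry of the matrix, and this exponent is optimal among stable, nearly unbiased sums of rank-one blocks.

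## 1. INTRODUCTION

For points $x_1,\dots,x_N\in\mathbb R^d$ and a bandwidth $h$, the Gaussian kernel matrix is

$$K_{ij}=\exp\left(-\|x_i-x_j\|^2/2h^2\right).$$

March, Xiao, Tharakan, Yu, and Biros [15] ask for a way to apply $K$ that scales with $N$ and $d$ and is *robust*, meaning accurate across bandwidths. They judge an approximation $\tilde K$ by $\|Kw-\tilde Kw\|/\|Kw\|$ for a standard normal vector $w$. The root mean squares of this numerator and denominator are Frobenius norms, so we study the requirement

$$\|K-\tilde K\|_F\le\epsilon\|K\|_F. \tag{1}$$

**Motivation.** In the experiments of [15], the treecode ASKIT is accurate at bandwidths where Nystrom methods are not. Its error bound, however, involves singular values of off-diagonal blocks, which are unknown in advance. This leaves open what robustness costs on arbitrary data.

A useful parameter is the mean square entry $\mu=\|K\|_F^2/N^2$. It lies between $1/N$ (narrow kernels) and $1$ (wide kernels). For fixed $\epsilon$, the costs of storing and applying $\tilde K$ compare as follows.

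| Method | Cost | Worst case over data and $h$ |
|---|---|---|
| Truncated SVD, random Fourier features | $N\mu^{-1}$ | $N^2$ |
| Ideal hashing | $N\mu^{-1/2}$ | $N^{3/2}$ |
| **This paper** | $N^{1+o(1)}\mu^{-1/3}$ | $N^{4/3+o(1)}$ |

The second row is a benchmark. It supposes a hash function under which $x_i$ and $x_j$ collide with probability exactly $K_{ij}$. Averaging $m$ collision matrices then gives mean square error at most $\sum_{ij}K_{ij}/m\le N^2\mu^{1/2}/m$. Random binning [18] is such a hash for the $\ell_1$ Laplace kernel. None exists for the Gaussian, because $1-K$ is not a metric.

**Contributions.** We construct an approximation satisfying (1) at the cost in the last row, for all data and all bandwidths (Theorem 2). It uses no neighbor lists and no fast matrix multiplication. The main step is a dimension-free bound on the $3/2$-th moment of the size of a random bucket (Theorem 1). Theorem 3 extends the result to other radial kernels.

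We prove two unconditional lower bounds. Theorem 4 applies to Nystrom [23], MEKA [20], and ASKIT with any tree, skeletons, and pruning rule. Theorem 5 shows that the exponent $1/3$ is optimal for the full guarantee of Theorem 2.

**Related work.** Expansion methods such as the fast Gauss transform [10] have costs exponential in $d$. Random features [18], weighted hashing [14], and recent fast embeddings [22] avoid this dependence, but do not give (1) at the cost above.

Hashing-based density estimation [5, 6] gives fast products with *nonnegative* vectors [3, 19]. Its error is relative to a sum without cancellation, so it does not yield (1). For signed vectors, Indyk et al. [12] obtain error $\epsilon\|w\|$ in time $\tilde{\mathcal O}(dN^{1.89}/\epsilon^2)$, assuming that the entries of $K$ sum to $\mathcal O(N)$. Their guarantee holds for each fixed $w$. Ours holds in mean square over $w$ and needs no assumption on $K$.

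Several of our tools are borrowed. Trees of Gaussian filters, and lifting data to a sphere, come from near-neighbor search [1, 8]. Splitting and randomly discarding weighted samples is classical [13]. The convexity behind Theorem 1 is due to Chen [7]. We need a version with an extra parameter, and prove it by the stochastic control method of [2, 4]. Hypercontractivity was used for hashing lower bounds in [17], and Theorem 8 is an elementary relative of the sampling bounds in [11].

**Limitations.** The results are asymptotic. The $o(1)$ in our exponent is $\mathcal O(1/\log\log N)$, and we report no experiments. We do not close the gap between the worst-case exponents $1.24$ and $4/3$. The lower bounds concern sums of rank-one blocks without heavy cancellation, and do not cover deeper factorizations. Finally, (1) alone does not control the error of ridge regression.

**Notation.** We assume $N$ exceeds an absolute constant and put $L=\ln N$. We write $a\lesssim b$ if $a\le e^{CL/\ln L}\,b$ for an absolute constant $C$. The symbol $\operatorname{avg}$ averages over all indices, or over all ordered pairs including $i=j$. We count arithmetic operations, elementary functions, and random draws at unit cost.

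## 2. METHODOLOGY

We first describe a format that contains the existing methods, and then our construction.

### 2.1 Block Sums

A *block sum* is a representation $\tilde K=\sum_b u_bv_b^\top$. Define

$$\operatorname{size}(\tilde K)=\sum_b\big(\operatorname{nnz}(u_b)+\operatorname{nnz}(v_b)\big),\qquad \operatorname{energy}(\tilde K)=\sum_b\|u_b\|^2\|v_b\|^2 .$$

Storing $\tilde K$ and computing $\tilde Kw$ both cost $\mathcal O(N+\operatorname{size})$. We call the sum *stable* if its energy is at most $N^{o(1)}\|K\|_F^2$.

A *partition scheme* [21] divides the entries of the matrix into disjoint rectangles $I\times J$, for arbitrary index sets $I$ and $J$, and puts a low-rank matrix on each. Taking the SVD of each block gives a block sum of size at most $\sum \operatorname{rank}\cdot(|I|+|J|)$ and energy exactly $\|\tilde K\|_F^2$. So a partition scheme satisfying (1) is always stable.

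Nystrom with rank $r$ is a partition scheme of size at most $2Nr$. MEKA with $\mathcal C$ clusters is one of size at most $2N\mathcal Cr$. In ASKIT, each tree node and the targets that prune it form a rectangle, and direct interactions are $1\times1$ rectangles. With skeletons of $s$ points, its size is at most twice the number of kernel evaluations in the evaluation phase, plus $Ns$ per tree level.

### 2.2 The Filter Forest

Our blocks overlap. Each is supported on the points that survive $T$ random filters. If $\epsilon<N^{-1/2}$ we simply store $K$, so assume $\epsilon\ge N^{-1/2}$. Set

$$\Lambda=L^{5/4},\qquad T=2\lceil L^{1/2}\rceil,\qquad \sigma=2+L^{-2},\qquad \lambda=\sigma\sqrt{\Lambda/T}.$$

**Lifting.** Draw $D=\Theta(\Lambda^2L/\epsilon^2)$ frequencies $\omega_a\sim\mathcal N(0,I/\Lambda h^2)$ and form the unit vectors

$$y_i=D^{-1/2}\big(\cos\langle\omega_a,x_i\rangle,\ \sin\langle\omega_a,x_i\rangle\big)_{a\le D}.$$

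Let $c_{ij}=\langle y_i,y_j\rangle$ and $v_{ij}=1-c_{ij}\in[0,2]$. By Hoeffding's inequality, with probability $1-o(1)$,

$$|c_{ij}-K_{ij}^{1/\Lambda}|\le\epsilon/(100\Lambda)\quad\text{for all }i,j. \tag{2}$$

Put $G_{ij}=e^{-\Lambda v_{ij}}$ and $\nu=\operatorname{avg}G_{ij}^2$.

**Filtering.** To filter a set $S$, draw one standard normal vector $g$. Then keep each $i\in S$ independently with probability $f(\langle g,y_i\rangle)$, where $f(u)=e^{-L^2(u-\lambda)^2/2}$.

Let $q=(L\sqrt\sigma)^{-1}e^{-\lambda^2/\sigma}$, and write the probability that both $i$ and $j$ survive as $qB_{ij}$. The diagonal of $B$ is a constant $b_*$. We compute $B$ in §6.

**Correcting the mean.** The $T$-th power of $B_{ij}$ is only roughly $K_{ij}$. Theorem 6 gives a polynomial $p(c)=\sum_k\alpha_kc^k$ that repairs the difference.

To realize it, draw $k$ with probability $|\alpha_k|/\|\alpha\|_1$. Let $\omega$ be a sum of $k$ independent uniform choices from $\pm\omega_1,\dots,\pm\omega_D$. The *phase matrix*

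$$P_{ij}=\operatorname{sign}(\alpha_k)\cos\langle\omega,x_i-x_j\rangle$$

has rank at most two, entries in $[-1,1]$, and mean $p(c_{ij})/\|\alpha\|_1$.

**Resampling.** A set $S$ at depth $\ell$ has the score

$$\rho_\ell(S)=\Big(\frac1{|S|}\sum_{i,j\in S}G_{ij}^{2(1-\ell/T)}\Big)^{1/2}.$$

The summands lie in $[0,1]$ and their mean is at least $1/|S|$. Hence $\mathcal O(|S|L)$ random pairs estimate the score within a factor 2, with failure probability $N^{-10}$. In the same way we obtain an estimate $\hat\nu$ of $\nu$.

Each node carries a weight. We duplicate or discard nodes so that weight times score stays close to

$$\tau=\epsilon^2N^{1/2}\hat\nu^{2/3}e^{-C_0L/\ln L},$$

where $C_0$ is a large constant.

**Algorithm 1** Forest(points, $h$, $\epsilon$)
```
Lift the points and compute τ
for all (S, a) in Resample({1,...,N}, ‖α‖₁, 0)
    Draw a fresh phase matrix P;  Grow(S, a, 0, P)
Add the identity matrix times 1 − (b_*)^T
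```

**Algorithm 2** Grow(set $S$, weight $a$, depth $\ell$, phases $P$)
```
if ℓ = T
    Add the block a·P(S,S), in factored form
else
    S' = Filter(S)
    for all (S', a') in Resample(S', a/q, ℓ+1)
        Grow(S', a', ℓ+1, P)
```

**Algorithm 3** Resample(set $S$, weight $a$, depth $\ell$)
```
if S is empty, return nothing
a' = τ / (estimate of ρ_ℓ(S))
Round a/a' randomly up or down to an integer n with mean a/a'
return n copies of (S, a')
```

**Complexity.** Lifting costs $\mathcal O(NdD)$. A call to Grow, excluding its descendants, costs $\lesssim|S|\epsilon^{-2}$. Both the running time and the output size are therefore governed by the total size of the sets in the forest.

## 3. THEORY

**The quantity to control.** Suppose a matrix is the mean of a random block with constant value $a$ on $S\times S$. Such a block has size $2|S|$ and squared norm $a^2|S|^2$. If we sample blocks with probability proportional to $a|S|^{1/2}$, the product of size and variance is at most $2(\mathbb E\,a|S|^{3/2})^2$.

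The first two moments of $|S|$ are sums of collision probabilities. Interpolating between them by Hölder's inequality gives only the hashing bound $\mu^{-1/2}$. Gaussian filters obey a stronger interpolation inequality.

THEOREM 1. *Let $y_1,\dots,y_N$ be unit vectors, $v_{ij}=1-\langle y_i,y_j\rangle$, $R\ge0$, $Q_{ij}>0$, and $1<r\le2$. For a standard normal vector $g$, put $\psi_i=e^{R\langle g,y_i\rangle-R^2/2}$. Then*

$$\mathbb E\Big[\big(\operatorname{avg}\,(\psi_i\psi_j)^{1/r}Q_{ij}\big)^{r/2}\Big]\le\Big(\operatorname{avg}\,e^{-R^2v_{ij}/r^2}Q_{ij}^{1/(r-1)}\Big)^{r(r-1)/2}. \tag{3}$$

For $Q\equiv1$, the left side is the integral in Gallager's coding bound for the Gaussian channel [9]. For $Q\equiv1$, $r=3/2$, and $R^2=4\Lambda$, the right side is

$$\big(\operatorname{avg}G_{ij}^{16/9}\big)^{3/8}\le\nu^{1/3}.$$

This controls the leaves and is the source of our exponent. A general $Q$ is needed for the internal nodes.

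**Error and cost of the forest.** Our main result follows.

THEOREM 2. *For all $x_1,\dots,x_N\in\mathbb R^d$, $h>0$, and $0<\epsilon\le1$, there is a random block sum $\tilde K$ with*

$$\boxed{\ \mathbb E\|K-\tilde K\|_F^2\le\epsilon^2\|K\|_F^2,\qquad \mathbb E\operatorname{size}(\tilde K)\lesssim\frac{N}{\mu^{1/3}\epsilon^2}\le\frac{N^{4/3}}{\epsilon^2}.\ } \tag{4}$$

*It is stable and nearly unbiased:*

$$\mathbb E\operatorname{energy}(\tilde K)\lesssim\|K\|_F^2,\qquad |\mathbb E\tilde K_{ij}-K_{ij}|\le\epsilon K_{ij}+N^{-2}.$$

*With probability $1-o(1)$, the method of §2.2 outputs $\tilde K$ after $\lesssim N(d\epsilon^{-2}+\mu^{-1/3}\epsilon^{-4})$ operations.*

Running the method with $\epsilon/10$ and applying Markov's inequality gives (1), together with the size and energy bounds, with probability at least $0.9$. All proofs are in §6.

**Other kernels.** By Schoenberg's theorem, the continuous radial kernels with unit diagonal that are positive definite in every dimension are exactly the mixtures of Gaussians. They include the exponential, Matérn, and rational quadratic kernels.

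THEOREM 3. *For every such kernel, every point set, and $0<\epsilon\le1$, some block sum of size $\lesssim N^{4/3}\epsilon^{-4}$ satisfies (1).*

## 4. HARD DATASETS

We now give two datasets of logarithmic dimension on which near-linear cost is impossible. The first constrains every accurate block sum.

THEOREM 4. *For every large $d$, there is a list of $N=(2+o(1))(3/2)^d$ points in $\{0,1\}^d$ with the following property. At $h=(\ln3)^{-1/2}$, every block sum with $\|K-\tilde K\|_F\le\|K\|_F/10$ satisfies*

$$\operatorname{size}(\tilde K)\cdot\operatorname{energy}(\tilde K)\ge N^{1.241}\|K\|_F^2 .$$

The second constrains block sums whose mean is entrywise of the right order.

THEOREM 5. *For every $\beta<1/3$, there are $h,c>0$ with the following property. On the $N=2^d$ points of $\{0,1\}^d$ we have $\mu=N^{-c}$ and $K_{ij}\ge1/N$, and every random block sum with $\mathbb E\tilde K_{ij}\ge K_{ij}/2$ for all $i,j$ satisfies*

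$$\mathbb E\operatorname{size}(\tilde K)\cdot\mathbb E\operatorname{energy}(\tilde K)\ge\tfrac14N\mu^{-\beta}\|K\|_F^2 .$$

### 4.1 Discussion

**Treecodes:** A partition scheme with 10% error has energy at most $1.21\|K\|_F^2$. On the first dataset its size is therefore at least $N^{1.24}$, however it was computed. The same bound holds for every stable block sum.

**Optimality:** With $\epsilon=1/4$, the filter forest meets the hypothesis of Theorem 5. So the exponent $1/3$ in Theorem 2 cannot be lowered while its other conclusions are kept.

## 5. CONCLUSIONS

Robust kernel approximation does not require low intrinsic dimension, spectral decay, or a favorable tree. For stable block sums at 10% error, its worst-case cost lies between $N^{1.24}$ and $N^{4/3+o(1)}$, and the upper bound is constructive. It remains open to find the exact exponent, and to decide whether disjoint blocks can do as well as overlapping ones.

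## 6. APPENDIX

We first prove the moment inequality. Theorem 6 then identifies the mean of the forest, and Theorem 7 bounds its levels. Together they give Theorem 2. The lower bounds come last.

PROOF OF THEOREM 1. Define

$$\Phi(z,\theta)=\tfrac12\ln\operatorname{avg}\,e^{(R/r)\langle z,\,y_i+y_j\rangle}Q_{ij}^\theta,\qquad \Psi(\gamma,\theta)=\gamma^{-1}\ln\mathbb E\,e^{\gamma\Phi(g,\theta)}\quad(\gamma>0).$$

The function $\Phi$ is smooth and jointly convex, with bounded first and second derivatives. We show that $\Psi$ is jointly convex too.

Let $W$ be a Brownian motion, and put $V(s,z)=\gamma^{-1}\ln\mathbb E\,e^{\gamma\Phi(z+W_{1-s},\theta)}$. Then $\nabla V$ is bounded and Lipschitz in $z$, and

$$\partial_sV+\tfrac12\Delta V+\tfrac\gamma2\|\nabla V\|^2=0.$$

For a bounded progressively measurable process $a$, let $Z_s=W_s+\gamma\int_0^sa$. Itô's formula gives

$$\mathbb E\Big[\Phi\Big(W_1+\gamma\int_0^1a,\ \theta\Big)-\frac\gamma2\int_0^1\|a\|^2\Big]=\Psi(\gamma,\theta)-\frac\gamma2\,\mathbb E\int_0^1\|a_s-\nabla V(s,Z_s)\|^2ds .$$

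The choice $a_s=\nabla V(s,Z_s)$ makes the last term vanish. So $\Psi$ is the supremum over $a$ of the left side. For fixed $a$, the left side is convex in $(\gamma,\theta)$. Hence $\Psi$ is convex.

Since $(r,1)=(2-r)(1,0)+(r-1)(2,\frac1{r-1})$, we evaluate $\Psi$ at $\gamma=1$ and $\gamma=2$:

$$\Psi(1,0)=\frac{R^2}{2r^2},\qquad \Psi(2,\theta)=\frac{R^2}{r^2}+\frac12\ln\operatorname{avg}\,e^{-R^2v_{ij}/r^2}Q_{ij}^\theta .$$

Convexity gives

$$\Psi(r,1)\le\frac{R^2}{2r}+\frac{r-1}2\ln\operatorname{avg}\,e^{-R^2v_{ij}/r^2}Q_{ij}^{1/(r-1)}.$$

The left side of (3) equals $\exp(r\Psi(r,1)-R^2/2)$, and the result follows. □

**Survival probabilities.** Until the end of the proof of Theorem 2, fix a lift that satisfies (2). For $U\sim\mathcal N(0,s)$,

$$\mathbb E\,e^{-L^2(U-m)^2/2}=(1+L^2s)^{-1/2}\exp\Big(-\frac{m^2}{2(s+L^{-2})}\Big). \tag{5}$$

The variables $\langle g,y_i\pm y_j\rangle/\sqrt2$ are independent, with variances $2-v_{ij}$ and $v_{ij}$. Apply (5) to them with $m=\sqrt2\lambda$ and $m=0$. For $i\ne j$ this gives $B_{ij}=b(v_{ij})$, where

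$$b(v)=\big[(1-v/\sigma)(1+L^2v)\big]^{-1/2}\exp\Big(-\frac\Lambda T\cdot\frac v{1-v/\sigma}\Big). \tag{6}$$

The bracket is concave in $v$ and equals 1 at $v=0$ and $v=2$. So $b(v)\le e^{-\Lambda v/T}$ on $[0,2]$. Since $\lambda\le L$, (5) also gives $b_*\le\sqrt2\,e^{1/4}\le2$. Therefore

$$B_{ij}^{\,T-\ell}\le2^TG_{ij}^{1-\ell/T}\qquad(0\le\ell\le T). \tag{7}$$

We will use that $2^T$, $L^T$, $1/q$, and $e^{\Lambda/T}$ are all $\lesssim1$.

THEOREM 6. *We have $\mu\lesssim\nu\lesssim\mu$. There is a real polynomial $p(c)=\sum_k\alpha_kc^k$ of degree $\mathcal O(L^2)$, depending only on $N$, with $p(1)=1$, $\|\alpha\|_1\lesssim1$, and*

$$|p(c_{ij})\,b(v_{ij})^T-K_{ij}|\le\epsilon K_{ij}/10+N^{-2}\quad\text{for all }i,j. \tag{8}$$

PROOF. Call a pair *near* if $\Lambda v_{ij}\le3L$, and *far* otherwise. For a far pair, (2) gives $K_{ij}\le2G_{ij}\le2N^{-3}$. For a near pair $v_{ij}\le3L^{-1/4}$, so (2) gives

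$$|c_{ij}^\Lambda-K_{ij}|\le\epsilon K_{ij}/10.$$

Near pairs also satisfy $c_{ij}^\Lambda=G_{ij}e^{-\mathcal O(L^{3/4})}$. Since $\mu,\nu\ge1/N$, far pairs contribute negligibly to both, and the first claim follows.

Let $m(v)=(1-v)^\Lambda/b(v)^T$. By (6),

$$m(v)=\big[(1-v/\sigma)(1+L^2v)\big]^{T/2}\exp\Big(\Lambda\ln(1-v)+\frac{\Lambda v}{1-v/\sigma}\Big).$$

Because $T$ is even, $m$ is analytic for complex $|v|<1$. The linear terms in the exponent cancel, so the exponent is $\mathcal O(\Lambda|v|^2)$ for $|v|\le1/2$.

Put $n=\lceil L^{1/6}\rceil$ and substitute $v=1-(1-z)^{1/n}$, that is, $z=1-c^n$. On the disc $|z|\le1/2$ we have $|v|\le1/n$, so $|m|\le M$ for some $M=e^{\mathcal O(L^{11/12})}$. By Cauchy's estimate, the $k$-th Taylor coefficient of $m$ in $z$ is at most $M2^k$ in absolute value.

Let $p(c)$ be the Taylor polynomial of degree $k_0=\lceil40L/\ln L\rceil$, evaluated at $z=1-c^n$. Then $p(1)=1$, and expanding the powers of $1-c^n$ gives

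$$\|\alpha\|_1\le\sum_{k\le k_0}M4^k\lesssim1.$$

For a near pair, $0\le z\le nv_{ij}=\mathcal O(L^{-1/12})$. The Taylor remainder is then at most $2M(2z)^{k_0+1}\le N^{-2}$. As $b\le1$, this proves (8) for near pairs. For a far pair, the left side of (8) is at most $(\|\alpha\|_1+2)N^{-3}\le N^{-2}$. □

THEOREM 7. *Let $S_\ell$ be the set of points that survive $\ell\le T$ independent filters, and let $A=N^{3/2}\nu^{1/3}$. With the empty set contributing zero,*

$$q^{-\ell}\,\mathbb E\big[|S_\ell|\,\rho_\ell(S_\ell)\big]\lesssim A .$$

PROOF. Put $t=\ell/T$, $Q_{ij}=G_{ij}^{2(1-t)}$, and $R^2=\ell\lambda^2\ge4\Lambda t$. Given the filter vectors $g_1,\dots,g_\ell$, the points survive independently, with probabilities $\pi_i=\prod_kf(\langle g_k,y_i\rangle)$. By Cauchy–Schwarz, the conditional mean of $|S_\ell|\rho_\ell(S_\ell)$ is at most

$$\Big(\sum_i\pi_i\Big)^{1/2}\Big(\sum_{i,j}\pi_i\pi_jQ_{ij}\Big)^{1/2}+\sum_i\pi_i. \tag{9}$$

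The last sum accounts for the diagonal. After taking the mean and multiplying by $q^{-\ell}$, it contributes $Nb_*^\ell\lesssim N\le A$.

For $r\ge1$, completing the square and using $\lambda\le L$ gives $f(u)\le2e^{\lambda(u-\lambda)/r}$. Write $g_1+\dots+g_\ell=\sqrt\ell\,g$, and define $\psi_i$ as in Theorem 1. Then

$$\pi_i\le2^T\big(e^{-R^2/2}\psi_i\big)^{1/r},\qquad q^{-\ell}=(L\sqrt\sigma)^\ell e^{R^2/\sigma}\lesssim e^{R^2/2}.$$

Choose $r,s\in(1,2]$ with $\frac1{2r}+\frac1s=1$. Bound $\pi_i$ using $r$ in the first factor of (9), and using $s$ in the second. The powers of $e^{R^2/2}$ cancel. So the first term of (9) contributes

$$\lesssim N^{3/2}\,\mathbb E\Big[\big(\operatorname{avg}\psi_i^{1/r}\big)^{1/2}\big(\operatorname{avg}(\psi_i\psi_j)^{1/s}Q_{ij}\big)^{1/2}\Big].$$

Apply Hölder's inequality with exponents $2r$ and $s$, and then Theorem 1 to each factor, with $Q\equiv1$ in the first. The expectation is at most

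$$\big(\operatorname{avg}G_{ij}^{4t/r^2}\big)^{(r-1)/4}\ \big(\operatorname{avg}G_{ij}^{4t/s^2+2(1-t)/(s-1)}\big)^{(s-1)/2}.$$

Jensen's inequality and $G_{ij}\le1$ give $\operatorname{avg}G_{ij}^{2a}\le\nu^{\min(1,a)}$ for $a\ge0$. The expectation is therefore at most $\nu^{e(t)}$, where

$$e(t)=\frac{r-1}4\min\Big(1,\frac{2t}{r^2}\Big)+\frac{s-1}2\min\Big(1,\frac{2t}{s^2}+\frac{1-t}{s-1}\Big).$$

This function is concave in $t$, so it suffices to check endpoints.

- For $0\le t\le3/4$, take $(r,s)=(5/4,5/3)$. Then $e(0)=1/3$ and $e(3/4)=0.365$.
- For $3/4\le t\le1$, take $(r,s)=(3/2,3/2)$. Then $e(3/4)=e(1)=1/3$.

In both cases $e(t)\ge1/3$. Since $\nu\le1$, the result follows. □

PROOF OF THEOREM 2. If $\epsilon<N^{-1/2}$, storing every entry as its own block proves all the claims. Otherwise, let $\tilde K$ be the output of an idealized run. In that run the lift is conditioned on (2), and any estimate that errs by more than a factor 2 is replaced by the exact value. We condition on the lift and on $\hat\nu$.

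*Size.* Resampling preserves expected weight. By induction on $\ell$, for any nonnegative function $\phi$ of sets with $\phi(\emptyset)=0$, the calls Resample$(S,a,\ell)$ satisfy

$$\mathbb E\sum a\,\phi(S)=\|\alpha\|_1\,q^{-\ell}\,\mathbb E\,\phi(S_\ell).$$

Such a call returns at most $2a\rho_\ell(S)/\tau$ copies on average. Let $Y_\ell$ be the sum of $|S|$ over the calls to Grow at depth $\ell$. Theorem 7 gives

$$\mathbb EY_\ell\lesssim A/\tau, \tag{10}$$

with a hidden constant independent of $C_0$. The output has size at most $4Y_T+2N$. For fixed $C_0$ we have $A/\tau\lesssim N\mu^{-1/3}\epsilon^{-2}$, which is the size bound in (4).

*Mean.* Attach to a node $(S,a,\ell,P)$ the matrix with entries $aP_{ij}B_{ij}^{\,T-\ell}$ on $S\times S$, and zero elsewhere. Before $P$ is drawn, use its mean instead.

There are three kinds of random step: drawing $P$, filtering, and resampling. Each replaces the matrix of a node by a sum of matrices with the same conditional mean. Run the algorithm level by level. The sum of the matrices of the current nodes is then a martingale, and its final value is the sum of the leaf blocks.

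Hence $\mathbb E\tilde K_{ij}=p(c_{ij})b(v_{ij})^T$ for $i\ne j$. The last line of Algorithm 1 makes $\mathbb E\tilde K_{ii}=1$. Now (8) gives the entrywise claim. Since $\epsilon\|K\|_F\ge1$, it also gives

$$\|\mathbb E\tilde K-K\|_F\le\epsilon\|K\|_F/2.$$

*Variance.* In every call to Grow, $a\rho_\ell(S)\le2\tau$. By (7), the matrix of that node has squared Frobenius norm $\lesssim\tau^2|S|$. This bounds the conditional variance of drawing $P$.

Filtering multiplies the weight by $1/q\lesssim1$, and multiplies the right side of (7) by at most $e^{2\Lambda/T}\lesssim1$. So the conditional variance of filtering is also $\lesssim\tau^2|S|$.

In Resample, $\operatorname{Var}n\le\mathbb En$, given the estimate of the score. The conditional variance of this step is therefore $\lesssim\tau^2|S|\,\mathbb En$.

Different nodes use independent randomness, and martingale increments are orthogonal. By (10),

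$$\mathbb E\|\tilde K-\mathbb E\tilde K\|_F^2\lesssim\tau^2\sum_{\ell=0}^T\mathbb EY_\ell\lesssim\tau A\lesssim\epsilon^2\|K\|_F^2\,e^{-C_0L/\ln L}.$$

No hidden constant here depends on $C_0$. For large $C_0$, the variance is at most $\epsilon^2\|K\|_F^2/2$. Adding the squared bias proves (4).

*Energy.* Split each leaf into its cosine and sine terms. Their energy is at most

$$a^2|S|^2=a^2\rho_T(S)^2|S|\le4\tau^2|S|.$$

The leaves thus have expected energy $\lesssim\tau A\lesssim\|K\|_F^2$. The diagonal correction has energy at most $4^TN\lesssim\|K\|_F^2$.

*Time.* By (10), the expected number of estimates is at most $N^3$. So the actual run agrees with the idealized run with probability $1-o(1)$. Computing $p$ takes $L^{\mathcal O(1)}$ operations. Each phase matrix takes $\mathcal O(NL^2)$, given the stored values $\langle\omega_a,x_i\rangle$. The total work is $\lesssim\epsilon^{-2}(Nd+\sum_\ell Y_\ell)$, and Markov's inequality applied to (10) finishes the proof. □

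PROOF OF THEOREM 3. We may assume $\epsilon\ge1/N$. Write the kernel at distance $r$ as $\int_0^1e^{-\theta(u)r^2}du$, where $\theta$ is the nondecreasing quantile function of the mixture.

Put $u_k=(1+\epsilon)^{-k}$, and take $n=\mathcal O(L/\epsilon)$ with $u_n\le\epsilon/N$. For $1\le k\le n$, let $K^{(k)}$ be the matrix of the kernel $(u_{k-1}-u_k)e^{-\theta(u_k)r^2}$. The integrand is monotone in $u$, so $K'=\sum_kK^{(k)}$ satisfies

$$K_{ij}-\epsilon/N\le K'_{ij}\le(1+\epsilon)K_{ij}.$$

All entries are nonnegative, so $\sum_k\|K^{(k)}\|_F\le\sqrt n\,\|K'\|_F$. Approximate each $K^{(k)}$ to relative error $\epsilon/\sqrt n$ by Theorem 2. (A term with $\theta(u_k)=0$ already has rank one.) The total error is $\mathcal O(\epsilon)\|K\|_F$, and the total size is $\lesssim n^2N^{4/3}\epsilon^{-2}$. Rescaling $\epsilon$ gives the result. □

**Lower bounds.** For $x,y\in\{0,1\}^d$ at Hamming distance $k$, let $\Gamma_{xy}=(1/3)^k(2/3)^{d-k}$. The two-function hypercontractive inequality at correlation $1/3$ [16, Chapters 9–10], written with counting norms, states that

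$$u^\top\Gamma v\le2^{-d/2}\|u\|_{4/3}\|v\|_{4/3}. \tag{11}$$

PROOF OF THEOREM 5. A vector $u$ with $m$ nonzeros has $\|u\|_{4/3}\le m^{1/4}\|u\|$. By (11) and Cauchy–Schwarz, every block sum satisfies

$$\sum_{x,y}\Gamma_{xy}\tilde K_{xy}\le\big(\operatorname{size}(\tilde K)\operatorname{energy}(\tilde K)/N\big)^{1/2}.$$

Let $\eta=e^{-1/2h^2}$. Then

$$\sum_{x,y}\Gamma_{xy}K_{xy}=N\Big(\frac{2+\eta}3\Big)^d,\qquad \mu=\Big(\frac{1+\eta^2}2\Big)^d.$$

Taking expectations and using Cauchy–Schwarz again,

$$\mathbb E\operatorname{size}\cdot\mathbb E\operatorname{energy}\ge\tfrac14N^3\mu^{a}=\tfrac14N\mu^{a-1}\|K\|_F^2,\qquad a=\frac{2\ln((2+\eta)/3)}{\ln((1+\eta^2)/2)}.$$

As $\eta\to1$, $a\to2/3$. Choose $\eta\in[1/2,1)$ with $a\le1-\beta$. □

For Theorem 4 we thin out the cube. For a 0/1 matrix $M$, let $\xi(M)$ be the least number such that every rectangle $I\times J$ contains at most $\xi(M)(|I||J|)^{3/4}$ ones.

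THEOREM 8. *Let $M$ have at most $2^d$ rows, at most $2^d$ columns, and at most $\Delta$ ones per row. Form $M'$ by keeping each row independently with probability $\delta$. With probability $1-\mathcal O(2^{-d})$,*

$$\xi(M')^4=\mathcal O\big(\delta\,\xi(M)^4+d^2\Delta\big).$$

PROOF. For a sequence $U$ of $n\ge1$ columns, with repetition allowed, let $H(U)$ be the set of rows of $M$ with at least $8d$ ones in $U$. A binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb EX$. There are at most $2^{dn}$ sequences of length $n$. So with probability $1-\mathcal O(2^{-d})$, every $H(U)$ contains at most $6\delta|H(U)|+2dn$ kept rows. Assume this holds.

Fix a set $J$ of $m$ columns, and let $0<z\le\min(m,\Delta)$. Draw $U$ as $n=\lceil16dm/z\rceil$ independent uniform elements of $J$. A row with at least $z$ ones in $J$ misses $H(U)$ with probability at most $e^{-2d}$. A row with fewer than $z/24$ ones in $J$ enters $H(U)$ with probability at most $2^{-8d}$. Hence for some $U$, neither happens to any row.

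For this $U$, we have $|H(U)|z/24\le\xi(M)(|H(U)|m)^{3/4}$, so $|H(U)|\le(24\xi(M))^4m^3/z^4$. Also $dn\le32d^2\Delta m^3/z^4$, because $z^3\le\Delta m^2$.

Thus at most $\zeta^4m^3/z^4$ kept rows have $z$ or more ones in $J$, where $\zeta^4=\mathcal O(\delta\xi(M)^4+d^2\Delta)$. The $i$-th largest row sum of $M'$ over $J$ is therefore at most $\zeta m^{3/4}i^{-1/4}$. Summing over $i\le|I|$ gives $\xi(M')\le4\zeta/3$. □

PROOF OF THEOREM 4. Let $\delta=(3/4)^d$ and $N_0=(3/2)^d$. Form $X_1$ and $X_2$ independently, each by keeping every vertex of the cube with probability $\delta$. The dataset is their concatenation. Pairs at Hamming distance $k$ have $K_{ij}^2=3^{-k}$.

We have $\mathbb E\|K\|_F^2\le2N_0+4\delta^22^d(4/3)^d=6N_0$. So $\|K\|_F^2\le12N_0$ with probability at least $1/2$.

Consider the distances $k$ with $|k-d/4|\le d^{2/3}$, and put

$$\Delta_k=\delta\binom dk=3^{d/4}e^{o(d)}.$$

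By Chernoff bounds, with probability $1-o(1)$ both sets have $(1+o(1))N_0$ points, and every vertex of the cube has $(1+o(1))\Delta_k$ points of each set at distance $k$. Then $X_1\times X_2$ contains $n_k=(1+o(1))N_0\Delta_k$ pairs at distance $k$.

Let $M_k$ be the 0/1 matrix of all pairs of the cube at distance $k$, and let $M_k'$ be its restriction to $X_1\times X_2$. Since $M_k\le3^d2^{k-d}\Gamma$ entrywise, (11) gives $\xi(M_k)^2\le(9/8)^d4^k$. Apply Theorem 8 to the rows and then to the columns. With probability $1-o(1)$, for all these $k$,

$$\xi(M_k')^2\le e^{o(d)}\big(\delta\,\xi(M_k)^2+\Delta_k^{1/2}\big)\le e^{o(d)}\big(27\sqrt2/32\big)^d. \tag{12}$$

Here we used $3^{1/8}<27\sqrt2/32$. Fix an outcome with all the properties above.

The numbers $\Delta_k3^{-k}$ are the probabilities of the binomial distribution with parameters $d$ and $1/4$. So $\sum_kn_k3^{-k}\ge0.9N_0$ over our range of $k$. The total squared error of $\tilde K$ is at most $0.12N_0$. Hence for some $k$ in the range, the squared error on the support of $M'_k$ is at most $n_k3^{-k}/4$. By Cauchy–Schwarz, the entries of $\tilde K$ on that support sum to at least $n_k3^{-k/2}/2$.

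We now bound this sum from above. If $u$ has $m$ nonzeros, then

$$\int_0^\infty\big|\{i:|u_i|>s\}\big|^{3/4}ds\le\int_0^\infty\min\big(m,\|u\|^2/s^2\big)^{3/4}ds=3m^{1/4}\|u\| .$$

Decomposing $|u|$ and $|v|$ into level sets therefore gives

$$u^\top M_k'v\le9\,\xi(M_k')\big(\operatorname{nnz}(u)\operatorname{nnz}(v)\big)^{1/4}\|u\|\|v\|.$$

Sum over the terms of $\tilde K$, restricted to $X_1\times X_2$, and apply Cauchy–Schwarz:

$$n_k^2\,3^{-k}/4\le81\,\xi(M_k')^2\operatorname{size}(\tilde K)\operatorname{energy}(\tilde K).$$

By (12),

$$\operatorname{size}(\tilde K)\operatorname{energy}(\tilde K)\ge N_0^2\,e^{-o(d)}\Big(\frac{32\cdot3^{1/4}}{27\sqrt2}\Big)^d .$$

The base of the last power is $(3/2)^{0.2416\ldots}$. Since $N=\Theta(N_0)$ and $\|K\|_F^2\le12N_0$, the theorem follows. □
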